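# The Slowest Networks for Decentralized Optimization: Paths and Ring-Lattices Are Extremal under Optimal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for non-convex stochastic decentralized optimization on $n$ nodes have been proved on paths and ring-lattices, for weight matrices with connectivity measure $\beta\le\cos(\pi/n)$. This paper asks whether any network is worse than these two once its weights are chosen well.

We prove that every connected graph has an explicit weight matrix with $\beta\le\cos(\pi/n)$, and that the path is the only graph on which this cannot be improved. We then prove that every $k$-connected graph has a weight matrix with $1-\beta\ge(1-o(1))\pi^2k^2/(2n^2)$, uniformly as $n/k\to\infty$. No weight matrix on the ring-lattice of degree $k$ has a gap above $\pi^2k^2/(2n^2)$. The ring-lattice is therefore asymptotically a slowest network among those that survive any $k-1$ node failures.

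## 1 Introduction

**1.1 Motivation.** A decentralized algorithm communicates through a doubly stochastic matrix $W$ supported on a graph. The hardware usually dictates the graph, while the user picks the weights. Slow communication may come from either, and only the part due to the graph is unavoidable.

**Weight matrix and connectivity measure.** The quality of $W$ is measured by $\beta(W)=\|W-\frac1n\mathbf 1\mathbf 1^T\|_2$. Let $\beta^\star(G)$ be its minimum over the weight matrices of a graph $G$, and let $\tau(G)=1/(1-\beta^\star(G))$. Computing $\beta^\star(G)$ is the fastest mixing Markov chain problem, which is a semidefinite program [3].

**Prior understanding of theoretical limits.** Lu and De Sa [2] proved the lower bound $\Omega\big(\frac{\sigma}{\sqrt{nT}}+\frac1{T\sqrt{1-\beta}}\big)$ using the path, where $\beta=\cos(\pi/n)$. Yuan, Huang, Chen, Zhang, Zhang and Pan [1] used ring-lattices to extend it to every $\beta\in[0,\cos(\pi/n)]$.

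To justify this interval, they list familiar topologies that fall inside it [1, Remark 4 and Appendix D.3]. Such a list does not say whether other networks lie outside it for every choice of weights. Nor does it say whether the ring-lattice is a worst case or merely a convenient example. This leads to the question:

*Among all networks on $n$ nodes with a given tolerance to node failures, which is slowest under its best weights, and how slow is it?*

**Table 1.** Bounds on $\tau(G)$, where $m=n/k$ and $d_{\max}$ is the maximum degree. "LB" is lower bound and "UB" is upper bound.

| | Reference | Graphs | Bound |
|---|---|---|---|
| LB | [4] | path | $1/(1-\cos(\pi/n))$ |
| LB | Proposition 1 | ring-lattice of degree $k$ | $\frac2{\pi^2}m^2$ |
| UB | Lazy Metropolis weights [5] | all connected | $71n^2$ |
| UB | Cheeger inequalities [6, 7, 8] | all $k$-connected | $O(m^2\log d_{\max})$ |
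| UB | **Theorem 1** | all connected | $1/(1-\cos(\pi/n))$ |
| UB | **Theorem 2** | all $k$-connected | $\frac2{\pi^2}m^2+O(m^{5/3})$ |

**Challenges.** Sharp eigenvalue bounds for a fixed matrix are usually proved by sorting the entries of one eigenvector. When the weights are optimized, the dual object is instead an embedding of the graph in a space of unbounded dimension [9]. Projecting it to a line loses a logarithmic factor, and this loss is unavoidable in general [8]. Treating the coordinates separately also fails, because they may want to spend the unit weight budget of a node on different edges. A sharp constant requires one set of weights that serves all relevant coordinates with almost no waste.

**1.2 Main results.** This paper answers the question exactly for connected graphs, and to leading order for every connectivity.

- Every connected graph satisfies $\beta^\star(G)\le\cos(\pi/n)$, with equality only for the path. Weights meeting the bound are given by a formula on any spanning tree. Thus the interval of [1] contains every optimally weighted network, and its endpoint cannot be lowered.
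- The maximum of $\tau(G)$ over $k$-connected graphs is $\frac2{\pi^2}(n/k)^2\big(1+O((k/n)^{1/3})\big)$, with an absolute implied constant. For even $k$, the ring-lattice attains the leading term.
- Consequently, the topology term in the optimal convergence rate over $k$-connected networks is $n/(kT)$, up to logarithmic factors and the heterogeneity assumption of [1].

**1.3 Other related works.**

**Extremal spectral gaps.** Fiedler [10] showed that the path minimizes algebraic connectivity. The maximum relaxation time of the simple random walk is $(1+o(1))n^3/54$ [11]. The corresponding Aldous–Fill problem for regular graphs was resolved recently [12, 13]. These results fix the weights in advance. For optimized weights, the closest works are the solution on the path [4] and the Cheeger inequalities in Table 1. We know of no earlier determination of the slowest graph.

**Techniques used here.** The dual formulation is due to [3, 9]. Tree weights proportional to subtree sizes appear in [6], for chains that run in continuous time or are only approximately uniform. Our rearrangement step adapts an argument for edge-connected metric graphs [14]. We also use two theorems on connectivity-preserving reductions [15, 16, 17]. The new step in Theorem 2 combines these reductions with a dimension reduction that loses only a lower-order term.

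## 2 Problem setup

Graphs are simple, undirected and connected, with node set $[n]$ and $n\ge2$.

- **Graph class.** For $1\le k\le n-1$, $\mathcal G_{n,k}$ is the set of $k$-connected graphs, which remain connected after any $k-1$ nodes are deleted. Throughout, $m=n/k$.
- **Weight matrix class.** $\mathcal W(G)$ is the set of nonnegative doubly stochastic matrices with $w_{uv}=0$ whenever $u\ne v$ are non-adjacent. Symmetry is not required, although all matrices we construct are symmetric.
- **Optimization classes.** These are needed only in Section 5 and follow [1]. The nodes minimize $f=\frac1n\sum_if_i$, where each $f_i$ is $L$-smooth and $f(0)-\inf f\le\Delta$. Their stochastic gradients are unbiased with variance at most $\sigma^2$. The class $\mathcal A_W$ consists of zero-respecting algorithms that communicate through $W$. The error is $\mathbb E\|\nabla f(\hat x)\|^2$ after $T$ gradient queries per node and $T$ communication rounds.

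**Metrics.** We study
$$
\beta^\star(G)=\min_{W\in\mathcal W(G)}\beta(W),\qquad \tau(G)=\frac1{1-\beta^\star(G)}.
$$

## 3 The slowest connected network

Every tree on $n$ nodes is of one of two types, according to whether it has one centroid or two.

- **Type A.** Deleting some node $o$ leaves components of size at most $(n-1)/2$. We root the tree at $o$.
- **Type B.** Deleting some edge $oo'$ leaves two components of size $n/2$. We root them at $o$ and $o'$.

Let $s_v$ be the number of nodes in the subtree $\mathcal T_v$ rooted at $v$. Proofs for this section are in Appendix B.

**Definition 1 (Centroid weights).** For a node $v$ with parent $p$, let
$$
w_{vp}=w_{pv}=\begin{cases}\dfrac{s_v}{n-1}&\text{if the tree is of type A and }p=o,\\[2mm] \dfrac{s_v}{2(s_p-1)}&\text{otherwise.}\end{cases}
$$
In type B, also let $w_{oo'}=w_{o'o}=1/2$. All other off-diagonal entries are zero, and the diagonal makes every row sum to one.

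The edge weights are $1/2$ on a path and $1/(n-1)$ on a star with $n\ge3$.

**Lemma 1.** *On every tree, the centroid weights form a symmetric weight matrix with $\beta(W)\le\cos(\pi/n)$. The inequality is strict unless the tree is a path.*

**Theorem 1.** *Every connected graph $G$ on $n$ nodes satisfies*
$$
\beta^\star(G)\le\cos(\pi/n),
$$
*with equality if and only if $G$ is a path.*

**Remark 1 (Construction).** A matrix meeting the bound requires only a spanning tree and its subtree sizes, so it takes linear time to find. If $G$ is not a path, a small perturbation of an optimal matrix makes every edge weight positive while keeping $\beta<\cos(\pi/n)$.

**Remark 2 (Standard rules do not suffice).** Take two stars with $q\ge2$ nodes each and join both centers to one further node, so that $n=2q+1$. The Laplacian rule $w_{uv}=1/d_{\max}$ and the Metropolis rule $w_{uv}=1/\max\{d_u,d_v\}$ both give the two middle edges weight $1/q$. Test with the vector equal to $\pm1$ on the stars and $0$ in the middle. This gives $1-\beta\le4/(n-1)^2$, which is below $1-\cos(\pi/n)$ for large $n$ because $4<\pi^2/2$.

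## 4 The slowest $k$-connected networks

Proofs for this section are in Appendix C.

**Definition 2 (Ring-lattice).** For even $k$ with $2\le k<n-1$, the graph $\mathcal R_{n,k}$ joins two nodes of $\mathbb Z/n\mathbb Z$ when their cyclic distance is at most $k/2$.

This is the graph used in [1]. It is $k$-connected, with the fewest possible edges [18].

**Proposition 1.**

1. *The ring-lattice satisfies $\beta^\star(\mathcal R_{n,k})\ge\cos(\pi k/n)$. Hence $\tau(\mathcal R_{n,k})\ge\frac2{\pi^2}m^2$.*
2. *For any $k$, even or odd, with $q=\lfloor n/k\rfloor\ge3$, some $G\in\mathcal G_{n,k}$ has $\beta^\star(G)\ge\cos(\pi/q)$. For $k=1$ this graph is the path.*

The next theorem shows that no $k$-connected graph is asymptotically slower.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $1\le k<n$ and all $G\in\mathcal G_{n,k}$,*
$$
\tau(G)\le\min\Big\{(m+1)^2+\frac12,\ \ \frac2{\pi^2}m^2+Cm^{5/3}\Big\}.\tag{1}
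$$
*Consequently,*
$$
\max_{G\in\mathcal G_{n,k}}\tau(G)=\frac{2n^2}{\pi^2k^2}\Big(1+O\big((k/n)^{1/3}\big)\Big).\tag{2}
$$
*Whenever $\mathcal R_{n,k}$ is defined, every $G\in\mathcal G_{n,k}$ satisfies $\tau(G)\le\big(1+O((k/n)^{1/3})\big)\,\tau(\mathcal R_{n,k})$.*

**Remark 3 (Comparison with existing bounds).** A $k$-connected graph has vertex expansion at least $k/n$, so [7, 8] give $\tau(G)=O(m^2\log d_{\max})$. The first bound in (1) removes the logarithm by a short argument with Menger's theorem. The second gives the sharp constant and is the main part of the theorem. Our constant $C$ is large, so the first bound is better for moderate $m$.

**Remark 4 (Gain over standard rules).** Join two cliques of size $n/2$ by $k\le n/2$ disjoint edges. This graph is $k$-connected. Both rules of Remark 2 give these edges weight $2/n$, and the $\pm1$ test vector yields $1-\beta\le8k/n^2$. They therefore miss the guarantee (1) by a factor $\Omega(k)$.

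**Remark 5 (Edge connectivity is not enough).** Two equal cliques sharing one node form an $\frac{n-1}2$-edge-connected graph. The test vector of Remark 2 nevertheless gives $\tau\ge n-1$.

## 5 Convergence rates over $k$-connected networks

We quote two results from [1].

- **Upper bound** [1, Theorem 4]. Suppose $\sigma>0$, $W$ is symmetric and positive semidefinite, and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le b^2$ everywhere. Then their algorithm MG-DSGD has error $\tilde O\big(\sigma\sqrt{L\Delta/(nT)}+L\Delta/(T\sqrt{1-\beta(W)})\big)$, where $b$ appears only in logarithms.
- **Lower bound** [1, proof of Theorem 2, Appendix D.1]. Suppose $W$ is supported on $\mathcal R_{n,k}$, whose diameter is $D=\Theta(n/k)$, and $T$ is sufficiently large. Then every algorithm in $\mathcal A_W$ has error $\Omega\big(\sigma\sqrt{L\Delta/(nT)}+L\Delta D/T\big)$ on some instance.

**Corollary 1.** *Every $G\in\mathcal G_{n,k}$ has a weight matrix with which MG-DSGD, under the assumptions above, attains error*
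$$
\tilde O\Big(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{nL\Delta}{kT}\Big).
$$
*On $\mathcal R_{n,k}$, for sufficiently large $T$, the same expression without logarithms is a lower bound for every $W\in\mathcal W(\mathcal R_{n,k})$ and every algorithm in $\mathcal A_W$.*

*Proof.* Symmetrizing a weight matrix does not increase $\beta$, so some optimal $W$ is symmetric. The matrix $(I+W)/2$ is positive semidefinite with gap at least $1/(2\tau(G))$. Apply (1) and the two quoted bounds. ∎

**Remark 6 (Cost of multiple gossip).** The sharp constants appear in the number of gossip rounds. If $W$ is symmetric and $\beta(W)\le\cos\theta$ with $0<\theta<\pi/2$, then $R$ rounds of Chebyshev-accelerated gossip multiply the consensus error by at most $2e^{-R\operatorname{arccosh}(1/\cos\theta)}\le2e^{-R\theta}$. Relative error $\epsilon$ therefore takes at most $\lceil\frac n\pi\ln\frac2\epsilon\rceil$ rounds on any connected graph. It takes at most $(1+o(1))\frac n{\pi k}\ln\frac2\epsilon$ rounds on any $k$-connected graph as $n/k\to\infty$.

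## 6 Conclusion

The graphs used for the lower bounds of [1, 2] solve extremal problems. Under optimal weights, the path is the unique slowest connected graph, and the ring-lattice is a slowest $k$-connected graph to leading order. We have not determined the true size of the error in (2) for $k\ge2$, and we do not claim that the exponent $1/3$ is sharp.

## References

[1] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022. arXiv:2210.07863.

[2] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[3] S. Boyd, P. Diaconis, L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Review* 46, 2004.

[4] S. Boyd, P. Diaconis, J. Sun, L. Xiao. Fastest mixing Markov chain on a path. *Amer. Math. Monthly* 113, 2006.

[5] A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM J. Control Optim.* 55, 2017.

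[6] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. *Probab. Theory Related Fields*, 2024. arXiv:2111.05816.

[7] V. Jain, H. T. Pham, T.-D. Vuong. Dimension reduction for maximum matchings and the fastest mixing Markov chain. *Comptes Rendus Mathématique*, 2023.

[8] T. C. Kwok, L. C. Lau, K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. FOCS, 2022.

[9] S. Roch. Bounding fastest mixing. *Electron. Commun. Probab.* 10, 2005.

[10] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.* 23, 1973.

[11] S. G. Aksoy, F. Chung, M. Tait, J. Tobin. The maximum relaxation time of a random walk. arXiv:1804.05500, 2018.

[12] H. Zhu. The maximum relaxation time of a random walk on regular graphs. arXiv:2609.06818, 2026.

[13] M. Abdi, E. Ghorbani. Graphs with minimum algebraic connectivity I: Proofs of Aldous–Fill and Guiduli–Mohar conjectures. arXiv:2609.26699, 2026.

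[14] G. Berkolaiko, J. B. Kennedy, P. Kurasov, D. Mugnolo. Edge connectivity and the spectral gap of combinatorial and quantum graphs. *J. Phys. A* 50, 2017.

[15] H. R. Hind, O. Oellermann. Menger-type results for three or more vertices. *Congressus Numerantium* 113, 1996.

[16] C. Chekuri, N. Korula. A graph reduction step preserving element-connectivity and applications. ICALP, 2009. arXiv:0902.2795.

[17] C. Chekuri, C. Xu. Computing minimum cuts in hypergraphs. SODA, 2017. arXiv:1607.08682.

[18] F. Harary. The maximum connectivity of a graph. *Proc. Natl. Acad. Sci. USA* 48, 1962.

## Appendix A. Preliminary

**Notation.** For points $x_1,\dots,x_n$ in a Euclidean space and nonempty $U\subseteq[n]$, let
$$
\mathrm{Var}_U(x)=\min_c\sum_{u\in U}\|x_u-c\|^2,\qquad \mathrm{Var}(x)=\mathrm{Var}_{[n]}(x)=\frac1{2n}\sum_{u,v}\|x_u-x_v\|^2.
$$
Note that $\mathrm{Var}_U(x)\le\mathrm{Var}(x)$. Call $(x,z)$ *admissible* if $z\in\mathbb R^n_{\ge0}$ is nonzero and
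$$
\|x_u-x_v\|^2\le z_u+z_v\quad\text{for every edge }uv.
$$
Let $\Lambda(G)$ be the supremum of $\mathrm{Var}(x)/\sum_uz_u$ over admissible pairs.

**From edge weights to a weight matrix.** Let $\mathcal P$ be the set of nonnegative edge weights $w$ whose sum at each node is at most one. The weighted Laplacian $\mathcal L_w$ has spectrum in $[0,2]$. Let $\gamma=\gamma(w)$ be its second smallest eigenvalue. The matrix $I-\frac2{2+\gamma}\mathcal L_w$ lies in $\mathcal W(G)$ and has $\beta\le\frac{2-\gamma}{2+\gamma}$. Hence, when $\gamma>0$,
$$
\tau(G)\le\frac1{\gamma(w)}+\frac12.\tag{3}
$$

**Lemma 2 (Duality, cf. [3, 9]).** $\Lambda(G)\le\tau(G)\le\Lambda(G)+\frac12$.

*Proof.* For $W\in\mathcal W(G)$ and admissible $(x,z)$, double stochasticity gives
$$
(1-\beta(W))\mathrm{Var}(x)\le\frac12\sum_{u,v}w_{uv}\|x_u-x_v\|^2\le\sum_uz_u.
$$
This proves the first inequality.

For the second, let $\mathcal Y=\{Y\succeq0:Y\mathbf 1=0,\ \operatorname{tr}Y=1\}$. By the minimax theorem,
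$$
\max_{w\in\mathcal P}\gamma(w)=\max_{w\in\mathcal P}\min_{Y\in\mathcal Y}\langle\mathcal L_w,Y\rangle=\min_{Y\in\mathcal Y}\max_{w\in\mathcal P}\langle\mathcal L_w,Y\rangle.
$$
Each $Y\in\mathcal Y$ is the Gram matrix of points with $\mathrm{Var}(x)=1$, and $\langle\mathcal L_w,Y\rangle$ is the sum of $w_{uv}\|x_u-x_v\|^2$ over edges. By linear programming duality, the inner maximum is the least $\sum_uz_u$ for which $(x,z)$ is admissible. This is at least $1/\Lambda(G)$. Now apply (3). ∎

**Two quoted theorems.**

**Fact 1** ([15]; see [16, Theorem 1.3]). Designate some nodes of a graph as terminals. Suppose any two terminals are joined by $k$ paths that pairwise share no edge and no non-terminal. Then, for any edge between two non-terminals, either deleting it or contracting it preserves this property.

**Fact 2** ([17, Section 3, Theorems 3.1 and 3.5 and their construction]). Let $e_1,e_2,\dots$ be finitely many subsets of a $t$-element set, with repetitions allowed. Suppose that for each partition into two nonempty parts, at least $k$ of the subsets meet both parts. Then there are subsets $e_i'\subseteq e_i$, each empty or of size at least two, that have the same property and satisfy $\sum_i|e_i'|\le2kt$.

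## Appendix B. Connected graphs

### B.1 Proof of Lemma 1

Let $\theta=\pi/n$. Define the center $*$ to be $o$ in type A and the midpoint of the edge $oo'$ in type B. Let $h_v$ be the distance from $v$ to $*$, so that $h_o=h_{o'}=1/2$ in type B. The *branches* are the subtrees rooted at the nodes adjacent to $*$.

**(Step 1: basic properties.)** Every edge weight lies in $(0,1/2]$. If a node has children, the weights to them sum to $1/2$. The one exception is the root in type A, where they sum to $1$. The diagonal of $W$ is therefore nonnegative, and $W$ is a weight matrix.

For $v\ne*$, put $a_v=\frac{n+1}2-h_v$. Then
$$
s_v\le a_v,\qquad\text{and in particular}\qquad h_v\le\frac{n-1}2.\tag{4}
$$
Indeed, this holds at the top of each branch. Passing to a child lowers $a_v$ by one and lowers $s_v$ by at least one.

If $v$ has parent $p$, then
$$
s_v/w_{vp}\le2a_v.\tag{5}
$$
For a child of the type A root, both sides equal $n-1$. Otherwise the left side is $2(s_p-1)\le2(a_p-1)=2a_v$.

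**(Step 2: a comparison function.)** Let $g_v=\sin(\theta h_v)$ and $g_*=0$. By (4), $g$ strictly increases with depth.

Fix $v\ne*$, and list $\mathcal T_v$ in order of depth, with indices $i=0,\dots,s_v-1$. Node $i$ has depth at most $h_v+i\le(n-1)/2$. Put $\alpha_v=(h_v-\frac12)\theta$, so that $\alpha_v+a_v\theta=\pi/2$. Since the sine increases on $[0,\pi/2]$,
$$
\begin{aligned}
2\sin\frac\theta2\sum_{u\in\mathcal T_v}g_u
&\le2\sin\frac\theta2\sum_{i=0}^{s_v-1}\sin((h_v+i)\theta)
=\int_{\alpha_v}^{\alpha_v+s_v\theta}\sin\xi\,d\xi\\
&\le\frac{s_v}{a_v}\int_{\alpha_v}^{\pi/2}\sin\xi\,d\xi=\frac{s_v}{a_v}\cos\alpha_v.
\end{aligned}\tag{6}
$$
If $v$ has parent $p$, then $g_v-g_p=2\sin(\theta/2)\cos\alpha_v$. Multiplying (6) by $\sin(\theta/2)$ and using (5) gives
$$
(1-\cos\theta)\sum_{u\in\mathcal T_v}g_u\le w_{vp}(g_v-g_p).\tag{7}
$$

In type B, for this step and the next, regard $*$ as the parent of $o$ and $o'$, with $w_{o*}=w_{o'*}=1$. These two nodes have $\alpha_v=0$, $s_v=a_v$ and $g_v=\sin(\theta/2)$. So (6) gives (7) for them too.

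In all cases, equality in (7) forces $s_v=a_v$, and forces $\mathcal T_v$ to be a path with endpoint $v$.

**(Step 3: the second largest eigenvalue.)** Let $y\in\mathbb R^n$ be nonzero and orthogonal to $\mathbf 1$. In type B, set $y_*=(y_o+y_{o'})/2$. Writing $p=p(v)$ for the parent, in both types we have
$$
y^T(I-W)y=\sum_{v\ne*}w_{vp}(y_v-y_p)^2.
$$
Cauchy–Schwarz along the path from $*$ to $u$ gives
$$
(y_u-y_*)^2\le g_u\sum_{v\ne*:\ u\in\mathcal T_v}\frac{(y_v-y_p)^2}{g_v-g_p}.\tag{8}
$$
Sum over $u\in[n]$, exchange the sums, and use (7):
$$
\|y\|^2+ny_*^2=\sum_u(y_u-y_*)^2\le\frac{y^T(I-W)y}{1-\cos\theta}.
$$
Thus $y^TWy\le\cos\theta\,\|y\|^2$.

Suppose equality holds. Then $y_*=0$, and equality in (8) makes $y$ a constant multiple of $g$ on each branch. Since $y$ is nonzero and sums to zero, at least two of these constants are nonzero. Equality must hold in (7) at the top of both corresponding branches. Each is therefore a path descending from $*$, with $(n-1)/2$ nodes in type A or $n/2$ nodes in type B. So the whole tree is a path.

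**(Step 4: the smallest eigenvalue.)** Return to the original tree. Let $S$ be the diagonal sign matrix of its bipartition, and let $B=I-SWS$. The matrix $B$ is symmetric, nonnegative and irreducible, and
$$
(B\psi)_v=\sum_{u\sim v}w_{uv}(\psi_u+\psi_v).
$$
Take $\psi_v=c(h_v)>0$, where $c(h)=\cos(\theta h)$. For $v\ne*$ and $h=h_v$, (4) gives $c(h-1)+c(h)>0$ and
$$
c(h)+c(h+1)=2\cos(\theta/2)\cos\big((h+\tfrac12)\theta\big)\ge0.
$$
By Step 1,
$$
(B\psi)_v\le\tfrac12\big[c(h-1)+c(h)\big]+\tfrac12\big[c(h)+c(h+1)\big]=(1+\cos\theta)\psi_v.\tag{9}
$$
For $o$ and $o'$ in type B, this uses $c(-1/2)=c(1/2)$. At the type A root, $(B\psi)_o=(1+\cos\theta)\psi_o$ directly.

Taking the inner product with the positive Perron vector of $B$ gives $\lambda_{\max}(B)\le1+\cos\theta$. Equivalently, $\lambda_{\min}(W)\ge-\cos\theta$.

The inequality is strict if (9) is strict at some node, which happens at any leaf of depth less than $(n-1)/2$. If there is no such leaf, (4) forces every branch to be a path of the largest allowed size. There are then exactly two branches, and the tree is a path.

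Steps 3 and 4 prove the lemma. ∎

### B.2 Proof of Theorem 1

Lemma 1, applied to any spanning tree, gives the inequality. For equality we distinguish three cases.

*(Case 1: some node has degree at least three.)* Extend three edges at that node to a spanning tree. This tree is not a path, so the inequality is strict.

*(Case 2: $G$ is a ring.)* Here $n\ge3$, so $c=\cos(\pi/n)>0$. Edge weights $1/2$ give $\gamma=1-\cos(2\pi/n)=2(1-c^2)$. By (3),
$$
\tau(G)\le\frac{2-c^2}{2(1-c^2)}<\frac{2+2c}{2(1-c^2)}=\frac1{1-c}.
$$

*(Case 3: $G$ is a path.)* Equality is the theorem of [4]. It is trivial for $n=2$, and for $n\ge3$ it also follows from Proposition 1(2). ∎

## Appendix C. $k$-connected graphs

### C.1 Proof of Proposition 1

By Lemma 2, it suffices to exhibit admissible pairs.

**Instance 1.** On $\mathcal R_{n,k}$, let $x_u=(\cos\frac{2\pi u}n,\sin\frac{2\pi u}n)$ and $z_u=1-\cos(\pi k/n)$. Adjacent nodes subtend an angle of at most $\pi k/n$, so the pair is admissible. Since $\mathrm{Var}(x)=n$,
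$$
\tau(\mathcal R_{n,k})\ge\frac1{1-\cos(\pi/m)}\ge\frac{2m^2}{\pi^2}.
$$

**Instance 2.** Split $[n]$ into $q$ blocks. The first $q-1$ have $k$ nodes each, and the last has the remaining nodes, at least $k$ of them. Join nodes in the same block or in consecutive blocks. Deleting fewer than $k$ nodes empties no block, so the graph is $k$-connected.

Let $c=\cos(\pi/q)>0$. For $u$ in block $j$, set
$$
\vartheta_u=\frac{(j-\frac12)\pi}q,\qquad x_u=\cos\vartheta_u,\qquad z_u=\frac{1-c}2\Big(1-\frac{\cos2\vartheta_u}c\Big)\ge0.
$$
Adjacent nodes satisfy $\cos(\vartheta_u+\vartheta_v)\le c\le\cos(\vartheta_u-\vartheta_v)$. The product formulas for the cosine give
$$
z_u+z_v-(x_u-x_v)^2=\frac{\big(c-\cos(\vartheta_u+\vartheta_v)\big)\big(\cos(\vartheta_u-\vartheta_v)-c\big)}c\ge0.
$$
So the pair is admissible. Since $z$ vanishes on the last block, $\sum_uz_u=(1-c)kq/2$. Keeping $k$ nodes from each block shows that $\mathrm{Var}(x)\ge kq/2$. Hence $\tau\ge1/(1-c)$. ∎

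### C.2 Two lemmas

The first lemma keeps a set of terminals $k$-edge-connected inside a subgraph with few edges at branching nodes. Away from those nodes, every edge can receive weight $1/2$ at the same time.

**Lemma 3 (Skeleton).** *Let $G$ be $k$-connected, and let $\mathcal S$ be a set of $t\ge2$ nodes, called terminals. Then $G$ has a subgraph $F$ on $[n]$, possibly with isolated nodes, such that:*

1. *at least $k$ edges of $F$ leave any node set that contains some but not all terminals;*
2. *$\sum_{a\in\mathcal S}\deg_F(a)\le2kt$, and $\deg_F(u)\le t$ for $u\notin\mathcal S$;*
3. *at most $8kt$ edges of $F$ have an endpoint of degree three or more in $F$.*

*Proof.* Subdivide each edge that joins two terminals. By Menger's theorem, the hypothesis of Fact 1 holds. Apply Fact 1 until no edge joins two non-terminals. The remaining non-terminals represent disjoint connected sets $X_1,X_2,\dots$ of non-terminals in the subdivided graph. Let $e_i\subseteq\mathcal S$ be the set of terminals adjacent to $X_i$.

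Partition $\mathcal S$ into two nonempty parts and choose a terminal in each. In the reduced graph, each of the $k$ paths between them passes through a non-terminal adjacent to both parts. These non-terminals are distinct, so at least $k$ of the sets $e_i$ meet both parts. Fact 2 gives sets $e_i'\subseteq e_i$ with the same property and $\sum_i|e'_i|\le2kt$.

For each nonempty $e_i'$, take a spanning tree of $X_i$ and attach every terminal of $e_i'$ by one edge. Then repeatedly delete non-terminal leaves. The result is a tree $F_i$ whose leaf set is $e_i'$. These trees share no edges and no non-terminals. Let $F$ be their union, with the subdivisions undone.

A node set that splits the terminals splits at least $k$ of the trees, which proves (1). A tree with $p\ge2$ leaves satisfies
$$
\sum_{u:\deg u\ge3}(\deg u-2)=p-2.
$$
So its maximum degree is at most $p$, and its degrees of size three or more sum to at most $3p$. Since $|e_i'|\le t$ and the terminal degrees sum to $\sum_i|e_i'|$, this proves (2). Finally, at most $2kt$ edges touch a terminal, and at most $6kt$ touch a non-terminal of degree three or more. This proves (3). ∎

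The second lemma is a Wirtinger inequality for functions that cross every level $k$ times.

**Lemma 4 (Rearrangement).** *Let $F$ be a graph on $[n]$ with edge lengths $\ell_e>0$. Let $E_0$ be a set of edges of length one, with at most two at each node, and put $M=n+\sum_{e\notin E_0}\ell_e$. Let $\phi:[n]\to[\alpha,\omega]$, where $\alpha<\omega$. Suppose that for every $\xi\in(\alpha,\omega)$, at least $k$ edges leave $\{u:\phi_u\le\xi\}$. Then, with $\delta_{uv}=|\phi_u-\phi_v|$,*
$$
\mathrm{Var}(\phi)\le\Big(\frac{M^2}{\pi^2k^2}+\frac16\Big)\sum_{e\in F}\frac{\delta_e^2}{\ell_e}.
$$

*Proof.* Define a measure $\nu$ on $[\alpha,\omega]$ from two kinds of contributions.

- Each edge $e=uv$ spreads mass $\ell_e$ uniformly on the interval $I_e$ between $\phi_u$ and $\phi_v$. This is an atom if $\delta_e=0$.
- Each node $u$ places an atom of mass $1-\frac12\deg_{E_0}(u)\ge0$ at $\phi_u$.

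The total mass is $M$. Apart from its finitely many atoms, $\nu$ has the piecewise constant density $\rho(\xi)=\sum_{e:\xi\in I_e}\ell_e/\delta_e$. For all but finitely many $\xi$, this sum has at least $k$ terms. Cauchy–Schwarz therefore gives
$$
\frac1{\rho(\xi)}\le\frac1{k^2}\sum_{e:\xi\in I_e}\frac{\delta_e}{\ell_e}.
$$

Let $Q:[0,M]\to[\alpha,\omega]$ be the quantile function of $\nu$, which maps Lebesgue measure to $\nu$. Since $\rho>0$, the function $Q$ is continuous and piecewise linear. Its slope is zero on the intervals that correspond to atoms, and $1/\rho(Q)$ elsewhere. Thus
$$
\int_0^M(Q')^2=\int_\alpha^\omega\frac{d\xi}{\rho(\xi)}\le\frac1{k^2}\sum_e\frac{\delta_e^2}{\ell_e}.
$$
Let $c$ be the mean of $Q$. Wirtinger's inequality on an interval gives
$$
\int(\xi-c)^2\,d\nu=\int_0^M(Q-c)^2\le\frac{M^2}{\pi^2}\int_0^M(Q')^2\le\frac{M^2}{\pi^2k^2}\sum_e\frac{\delta_e^2}{\ell_e}.
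$$

For $e=uv\in E_0$, the quantity $\frac12[(\phi_u-c)^2+(\phi_v-c)^2]$ exceeds the average of $(\xi-c)^2$ over $I_e$ by exactly $\delta_e^2/6$. Summing over $E_0$ and adding the node atoms yields
$$
\sum_u(\phi_u-c)^2\le\int(\xi-c)^2\,d\nu+\frac16\sum_{e\in E_0}\delta_e^2.
$$
The last two displays prove the lemma. ∎

### C.3 Proof of Theorem 2

Fix an admissible pair $(x,z)$, scaled so that $\sum_uz_u=n$. By Lemma 2, it suffices to bound $\mathrm{Var}(x)/n$. Note that $m>1$.

**(Step 1: the elementary bound.)** Any two nodes $u\ne v$ are joined by $k$ internally disjoint paths. Together these paths have at most $n+k$ edges. Each internal node lies on two of the edges, while $u$ and $v$ lie on $k$ each. The triangle inequality on each path, followed by Cauchy–Schwarz, gives
$$
k^2\|x_u-x_v\|^2\le(n+k)\big(2n+k(z_u+z_v)\big).
$$
Equivalently,
$$
\|x_u-x_v\|^2\le(m+1)(2m+z_u+z_v).\tag{10}
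$$
Summing over all pairs gives $\mathrm{Var}(x)\le(m+1)^2n$. This proves the first bound in (1).

**(Step 2: heavy nodes contribute little.)** Call $u$ *light* if $z_u\le2m$, and *heavy* otherwise. Let $U$ be the set of light nodes. There are fewer than $n/(2m)=k/2$ heavy nodes.

Let $\bar x_U$ be the mean of the light points. By (10) and convexity, a heavy node satisfies $\|x_u-\bar x_U\|^2\le(m+1)(4m+z_u)$. Summing over heavy nodes gives
$$
\mathrm{Var}(x)\le\mathrm{Var}_U(x)+3(m+1)n.\tag{11}
$$

**(Step 3: dimension reduction.)** Let $r=6m^{5/6}$. Choose a maximal set $\mathcal N\subseteq U$ whose points have pairwise distances greater than $2r$. Every light point is within $2r$ of a point of $\mathcal N$. If $|\mathcal N|=1$, then $\mathrm{Var}_U(x)\le4r^2n=144m^{5/3}n$, and (11) gives the required bound. So assume $|\mathcal N|\ge2$.

Fix $a\in\mathcal N$, and take $k$ internally disjoint paths from $a$ to another member of $\mathcal N$. At least $k/2$ of them contain only light nodes. On such a path $a=v_0,v_1,\dots$, let $v_{q+1}$ be the first node whose point is farther than $r$ from $x_a$. Then
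$$
r<\sum_{i=0}^q\big(\sqrt{z_{v_i}}+\sqrt{z_{v_{i+1}}}\big)\le2\sqrt{2m}+2\sum_{i=1}^q\sqrt{z_{v_i}}.
$$
Since $2\sqrt{2m}\le r/2$, the last sum is at least $r/4$. The nodes $v_1,\dots,v_q$ are internal to their path, so different paths contribute different nodes. Hence
$$
\sum_{u:\ \|x_u-x_a\|\le r}\sqrt{z_u}\ge\frac{kr}8.
$$
These balls are disjoint for different $a\in\mathcal N$, and $\sum_u\sqrt{z_u}\le n$. It follows that
$$
|\mathcal N|\le\frac{8m}r=\frac43m^{1/6}.
$$

The affine hull of $\{x_a:a\in\mathcal N\}$ has dimension $J$, where $1\le J<|\mathcal N|$. Let $y_u\in\mathbb R^J$ be the orthogonal projection of $x_u$ onto this hull, written in orthonormal coordinates. The pair $(y,z)$ is admissible. Each light point is within $2r$ of the hull, so Pythagoras' theorem gives
$$
\mathrm{Var}_U(x)\le\mathrm{Var}_U(y)+144m^{5/3}n.\tag{12}
$$

**(Step 4: one skeleton for all coordinates.)** For each $j\le J$, let $\alpha_j<\omega_j$ be the minimum and maximum of the $j$-th coordinate of $y$ over $U$. Choose light nodes attaining them, and let $\mathcal S$ be the set of all chosen nodes. Its size $t$ satisfies $2\le t\le2J$. Put
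$$
\eta=\frac t{\sqrt m}\le\frac83m^{-1/3}.
$$

Let $F$ be the skeleton that Lemma 3 gives for $\mathcal S$. Let $E_0$ consist of the edges whose endpoints both have degree at most two in $F$. Give these edges length $1$, and give the other edges of $F$ length $\sqrt m$. By Lemma 3(3),
$$
\frac Mk\le\frac{n+8kt\sqrt m}k=m(1+8\eta).\tag{13}
$$
Since the terminals are light, Lemma 3(2) gives
$$
\sum_u\deg_F(u)\,z_u\le tn+2kt\cdot2m=5tn.
$$
Each node lies on at most two edges of $E_0$. Therefore
$$
\sum_{uv\in F}\frac{z_u+z_v}{\ell_{uv}}\le2n+\frac{5tn}{\sqrt m}=(2+5\eta)n.\tag{14}
$$

**(Step 5: summing over coordinates.)** Let $\phi^{(j)}$ be the $j$-th coordinate of $y$, clipped to $[\alpha_j,\omega_j]$. Clipping changes nothing on $U$ and does not increase differences. Thus
$$
\mathrm{Var}_U(y)\le\sum_j\mathrm{Var}(\phi^{(j)}),\qquad \sum_j\big(\phi^{(j)}_u-\phi^{(j)}_v\big)^2\le z_u+z_v\quad\text{on every edge }uv.
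$$
Each level in $(\alpha_j,\omega_j)$ separates two terminals. By Lemma 3(1), every $\phi^{(j)}$ therefore satisfies the hypothesis of Lemma 4, with the same graph $F$ and the same lengths. Summing over $j$ and using (13) and (14),
$$
\mathrm{Var}_U(y)\le\Big(\frac{m^2(1+8\eta)^2}{\pi^2}+\frac16\Big)(2+5\eta)n.
$$
Together with (11), (12) and $\eta\le\frac83m^{-1/3}$, this gives
$$
\frac{\mathrm{Var}(x)}n\le\Big(\frac{m^2(1+8\eta)^2}{\pi^2}+\frac16\Big)(2+5\eta)+144m^{5/3}+3(m+1)=\frac2{\pi^2}m^2+O(m^{5/3}).
$$
The implied constant is absolute, so Lemma 2 proves the second bound in (1).

For $m\ge3$, Proposition 1(2) gives a graph in $\mathcal G_{n,k}$ with $\tau\ge\frac2{\pi^2}(m-1)^2$. For $m<3$, the lower bound in (2) is absorbed by the error term. This proves (2). The comparison with $\mathcal R_{n,k}$ follows from (1) and Proposition 1(1). ∎
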